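\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{When Does Demand Learning Make Facilities Complements?\\ A Sharp Service-Level Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In classical facility location models, an additional facility never makes a stockout more likely and never makes another facility more valuable. We ask whether these two properties survive when the planner can also pay to reduce demand variance, as in the model of Abtahi, Rahimian, and Khademi. The difficulty is that a planner with more capacity may choose to learn less. We prove that both properties hold up to a critical service level, and that both can fail immediately above it. This level is explicit and does not depend on costs, capacities, or the number of facilities. For normal demand and square-root learning, it corresponds to a safety margin of $2\sqrt3$ standard deviations, or about $99.973\%$. Over all demand distributions with increasing failure rate, its infimum is $1-e^{-3}$, or about $95\%$. Just above the normal threshold, every set function is, up to a constant, the cost of expanding some two-facility network. The strength of complementarity nevertheless grows slowly: the largest ratio of joint savings to the sum of individual savings is $\Theta((\ln(1/\alpha))^{1/3})$ when the stockout probability is at least $\alpha$.

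\medskip\noindent\textbf{Keywords:} Facility location, Demand learning, Submodularity, Service level, Risk compensation
\end{abstract}

\section{Introduction}

Much of the theory of the facility location problem (FLP) rests on the fact that facilities are substitutes. The saving from a new facility can only shrink as others are opened. Greedy guarantees, submodular cuts, and rules for discarding unprofitable sites all use this property. Planners also rely on a simpler fact: adding a facility cannot raise the probability that demand goes unmet.

Both facts presume a fixed demand distribution. Abtahi et al.\ (2026) introduced a two-stage stochastic FLP in which the decision maker (DM) also buys sampling effort for each customer, and effort reduces the variance of that customer's demand. Once effort is optimized, the variance depends on the network. A new facility can lead the DM to sample less, and the extra variance creates work for the other facilities.

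This paper asks whether the indirect effect can outweigh the direct one. Can optimal learning turn facilities into complements, and can opening a facility make service worse? The two questions have the same answer. Both can happen, but only above a service level determined by the shape of the demand distribution and the curvature of the learning curve.

\subsection{Contributions}

First, we determine the critical service level for general demand distributions and learning curves. Up to this level, facilities are substitutes and service improves with the network (Theorem~\ref{thm:threshold}). Both properties can fail arbitrarily close above it (Theorem~\ref{thm:sharp}). We evaluate the threshold for standard distributions and find its worst case under an increasing failure rate (Corollary~\ref{cor:values}).

Second, we show that for normal demand the loss of structure is complete. If service levels may exceed the threshold by any positive amount, every set function occurs as the cost of network expansion (Theorem~\ref{thm:universal}).

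Third, we measure both failures for normal demand and square-root learning. The worst-case gain from opening facilities together grows as the cube root of a logarithm (Theorem~\ref{thm:cube}). We also determine how far the service level can fall (Theorem~\ref{thm:fall}).

\subsection{Organization}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:beyond} studies networks above it. Section~\ref{sec:num} gives an example, and Section~\ref{sec:end} concludes. The proof of Theorem~\ref{thm:cube}(i) is in the Electronic Companion.

\medskip\noindent\textbf{Notation.} We identify a set with its incidence vector and write $S+i$ for $S\cup\{i\}$. The standard normal density and tail are $\phi$ and $\bar\Phi$, and $L(z):=\phi(z)-z\bar\Phi(z)$. Birnbaum (1942) proved that $\phi(z)/\bar\Phi(z)\le(z+\sqrt{z^2+4})/2$ for $z\ge0$. Consequently,
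\begin{equation}\label{eq:mills}
\phi(z)/\bar\Phi(z)\le z+1\qquad\text{and}\qquad L(z)\le\phi(z)/z^2\qquad\text{for }z>0 .
\end{equation}

\section{Related Work}\label{sec:lit}

Our question connects two lines of research, one on diminishing returns to capacity and one on the purchase of demand information.

\subsection{Substitutability of Facilities}

The submodularity of savings in location problems, and its algorithmic use, go back to Cornu\'ejols et al.\ (1977) and Nemhauser et al.\ (1978). Anderson et al.\ (2019) establish submodularity in capacity reservation problems with exogenous random demand and use it to describe competition among suppliers. Ajayi et al.\ (2019) study a generalized FLP that is only approximately submodular. We measure departures from submodularity by the reciprocal of the submodularity ratio of Das and Kempe (2011).

For fixed sampling effort, the cost in our model is supermodular in the set of facilities. Partial minimization preserves joint submodularity (Topkis 1978) but does not in general preserve supermodularity. The standard lattice argument therefore does not settle our question.

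\subsection{Costly Demand Information}

The closest work is Abtahi et al.\ (2026), from which we take the model and the recourse formula. They derive comparative statics of effort for a locally fixed network and develop alternating algorithms. They do not study how facilities interact after effort is optimized. In newsvendor models, Gerchak and Mossman (1992) study mean-preserving rescalings of demand, and Marschak et al.\ (2015) study how informational effort affects orders and sales. Ma et al.\ (2024) allow demand to be probed before facilities are chosen.

B\"orgers et al.\ (2013), Chen and Waggoner (2016), and Shah et al.\ (2026) ask when \emph{signals} are substitutes or complements. We ask this about physical assets, with information chosen optimally in the background. The idea that a safeguard can be offset by reduced care is known as risk compensation (Peltzman 1975). We identify when the offset can exceed the direct benefit in this model.

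\section{Problem Statement and Formulation}\label{sec:model}

\subsection{Facility Location with Demand Learning}

Let $\mathcal I$ be the set of facilities and $\mathcal J$ the set of customers. Opening facility $i$ costs $u_i\ge0$. It can then supply up to $D_{ij}\ge0$ units to customer $j$ at unit cost $c_{ij}>0$. Unmet demand costs $c_{0j}>\max_ic_{ij}$ per unit. Effort $n_j\in[0,b]$ costs $d_jn_j$, with $d_j>0$, and leads to demand $\xi_j=\mu_j+h_j(n_j)Z_j$. If $R_j$ is the least cost of serving a realized demand, the total cost is
\[
F(x,n)=\sum_{i\in\mathcal I}u_ix_i+\sum_{j\in\mathcal J}\big(d_jn_j+\E[R_j(x,\xi_j)]\big).
\]
Our object of study is the set function $F^*(S):=\min_nF(S,n)$. The minimization separates across customers, so we fix one customer and drop the index $j$.

\begin{assumption}[Noise and Learning Curve]\label{as:main}
The noise $Z$ has mean zero. Its density $f$ is positive and continuous on a possibly unbounded interval $(z^-,z^+)$ and zero elsewhere. The curve $h$ is twice continuously differentiable on $[0,b]$, with $h>0$, $h'<0$, and $h''>0$.
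\end{assumption}

Assumption~\ref{as:main} holds throughout. The \emph{standard model} has $Z\sim\mathrm N(0,1)$ and $h(n)=\sigma/\sqrt{1+\omega n}$, as in the experiments of Abtahi et al.\ (2026). Define
\[
\tau(z):=\Pr(Z>z),\qquad m(z):=\E[Z\,\one\{Z>z\}],\qquad \kappa:=\min_{n\in[0,b]}\frac{h(n)h''(n)}{h'(n)^2}>0 .
\]
The function $m$ is positive on $(z^-,z^+)$, where $m'(z)=-zf(z)$, and is zero elsewhere. It is thus nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. In the standard model, $m=\phi$ and $\kappa=3$.

\subsection{The Cost of a Network}

Number the facilities so that $c_1\le\dots\le c_N<c_{N+1}:=c_0$, and put
\[
q_k:=c_{k+1}-c_k\ge0,\qquad y_k(x):=\sum_{i\le k}D_ix_i-\mu .
\]
Serving demand from the cheapest facilities first gives $R(x,\xi)=c_1\xi+\sum_kq_k(\xi-\mu-y_k(x))_+$. As in Abtahi et al.\ (2026, Proposition~1), we use this expression for all real $\xi$.

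We take the residual scale $s=h(n)$ as the decision variable, with cost $C(s):=d\,h^{-1}(s)$. Let $P(y,s):=\E(sZ-y)_+$, which equals $sL(y/s)$ for normal noise. Apart from the constant $c_1\mu$, the customer contributes to $F^*$ the amount
\[
G(x):=\min_{s\in[h(b),h(0)]}H(x,s),\qquad H(x,s):=C(s)+\sum_{k=1}^Nq_kP(y_k(x),s).
\]
We define $G$ for all $x\in\R^N$. Let $s(x)$ be the minimizer, and call $z_k(x):=y_k(x)/s(x)$ the $k$th \emph{safety factor}. The \emph{stockout probability} is $\alpha(x):=\tau(z_N(x))$, and the \emph{service level} is $1-\alpha(x)$. For distinct $i,l\notin S$, let
\[
\Delta_{il}(S):=\big[G(S+i)-G(S+i+l)\big]-\big[G(S)-G(S+l)\big].
\]
Facilities $i$ and $l$ are \emph{substitutes} at $S$ if $\Delta_{il}(S)\le0$, and \emph{complements} otherwise. The cost $G$ is supermodular exactly when all pairs are substitutes at all $S$.

\subsection{Structural Properties}

Abtahi et al.\ (2026) prove convexity in the location and learning variables separately. We need the elementary fact that convexity holds jointly.

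\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item The minimizer $s(x)$ is unique and continuous. The function $G$ is convex and continuously differentiable, with $\partial G/\partial x_l=-D_l\sum_{k\ge l}q_k\tau(z_k(x))$.
\item If $\lambda:=s(x')/s(x)>1$, then $\sum_kq_km(z_k(x))$ is positive and at least $\lambda^\kappa\sum_kq_km(z_k(x'))$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $P$ is an expectation of convex functions of $(y,s)$. Its partial derivatives are $\partial_yP=-\tau(y/s)$ and $\partial_sP=m(y/s)$. At $s=h(n)$, we have $C'(s)=d/h'(n)<0$ and
\begin{equation}\label{eq:curv}
sC''(s)/|C'(s)|=h(n)h''(n)/h'(n)^2\ge\kappa .
\end{equation}
Hence $H$ is jointly convex, continuously differentiable, and strictly convex in $s$. Part (i) follows from partial minimization over a compact interval and the envelope theorem.

For (ii), note that $\partial_sH=\sum_kq_km(y_k/s)-|C'(s)|$. This derivative is nonnegative at $(x,s(x))$, because $s(x)$ is not the right endpoint. It is nonpositive at $(x',s(x'))$, because $s(x')$ is not the left endpoint. By \eqref{eq:curv}, $s^\kappa|C'(s)|$ is nonincreasing. Therefore,
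\[
\sum_kq_km(z_k(x))\ge|C'(s(x))|\ge\lambda^\kappa|C'(s(x'))|\ge\lambda^\kappa\sum_kq_km(z_k(x')).\qedhere
\]
\end{proof}

\section{Threshold Analysis}\label{sec:threshold}

Define the \emph{critical safety factor} and the \emph{critical stockout probability} by
\begin{equation}\label{eq:zc}
z_c:=\min\Big\{z^+,\ \inf_{0<t<z^+}\Big(t+\frac{\kappa\,m(t)}{t f(t)}\Big)\Big\},\qquad \alpha_c:=\tau(z_c).
\end{equation}
They depend only on $\kappa$ and the law of $Z$.

\subsection{Main Theorems}

\begin{theorem}[Substitution up to the Threshold]\label{thm:threshold}
For all costs, capacities, and mean demands, the following hold.
\begin{enumerate}
\item If $S\subseteq S'$, then $\alpha(S')\le\max\{\alpha(S),\alpha_c\}$.
\item If $\alpha(U)\ge\alpha_c$, then $G$ is supermodular and $\alpha$ is nonincreasing on the subsets of $U$.
\item For every $S$ and all $i<l$ outside $S$, we have $\Delta_{il}(S)\le\alpha_c\,D_l(c_0-c_l)$.
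\end{enumerate}
\end{theorem}

\begin{theorem}[Sharpness of the Threshold]\label{thm:sharp}
Fix $Z$ and $h$, and let $0<\alpha_0<\alpha_c$. There is a one-customer instance with facilities $S+i+l$, where $|S|=2$, such that
\[
\alpha(S+i)>\alpha(S)\qquad\text{and}\qquad\Delta_{il}(S)>0,
\]
while every network containing $S$ has stockout probability greater than $\alpha_0$.
\end{theorem}

\begin{corollary}[Values of the Threshold]\label{cor:values}
Facilities are substitutes in every instance with noise $Z$ and curve $h$ if and only if $\alpha_c=0$. This never holds when $Z$ is unbounded above. Moreover,
\begin{enumerate}
\item for normal noise, $\alpha_c=\bar\Phi(2\sqrt\kappa)$;
\item for centered exponential noise, $\alpha_c=e^{-(1+\sqrt\kappa)^2}$;
\item for uniform noise, $\alpha_c=0$ if and only if $\kappa\ge1$, that is, $h$ is log-convex;
\item if the failure rate $f/\tau$ is nondecreasing, then $\alpha_c<e^{-\kappa}$, and no smaller constant is valid for all such noise.
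\end{enumerate}
\end{corollary}

For $\kappa=3$, the critical service level is about $99.973\%$ for normal noise and $99.943\%$ for exponential noise. It exceeds $95\%$ whenever the failure rate is nondecreasing.

The hypothesis of Theorem~\ref{thm:threshold}(ii) involves only the network $U$. If it holds for every customer, then $F^*$ is supermodular on all subsets of $U$. It can fail in a generously supplied network, and parts (i) and (iii) then limit the damage. In the standard model, part (iii) says that complementarity is always below $0.027\%$ of what the more expensive facility would save at full utilization.

\subsection{Proofs}

When $x$ and $x'$ are given, we write $s,y_k,z_k$ for the values at $x$ and $s',y_k',z_k'$ for those at $x'$. If $x\le x'$, then $y_k'-y_k$ is nonnegative and nondecreasing in $k$. The key lemma says that a unit of added capacity raises the optimal residual scale by at most $1/z_c$.

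\begin{lemma}[Limit on Risk Compensation]\label{lem:key}
Let $x\le x'$ and $\lambda:=s'/s>1$.
\begin{enumerate}
\item Some index $k$ satisfies $m(z_k)>0$, $\lambda^\kappa m(z_k')\le m(z_k)$, and $z_k<z_k'$.
\item We have $z_c\,(s'-s)\le y_N'-y_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Proposition~\ref{prop:basic}(ii) gives an index $k$ with the first two properties, and so $m(z_k')<m(z_k)$. Suppose that $z_k'\le z_k$. Since $y_k\le y_k'$, we get $z_k'\le z_k\le\lambda z_k'$, which forces $z_k'\ge0$. Then $m(z_k')\ge m(z_k)$, a contradiction. This proves (i).

We claim that this index satisfies
\begin{equation}\label{eq:pivot}
\lambda(z_c-z_k')\le z_c-z_k .
\end{equation}
If $z_k'\ge z_c$, the left side is at most $z_c-z_k'$, and the claim follows. Otherwise, $z^-<z_k<z_k'<z_c$. On $(z^-,z_c)$, the function $\chi(t):=(z_c-t)\,m(t)^{-1/\kappa}$ satisfies
\[
(\ln\chi)'(t)=-\frac1{z_c-t}+\frac{tf(t)}{\kappa\,m(t)}\le0 .
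\]
The inequality is clear for $t\le0$ and follows from \eqref{eq:zc} for $t>0$. Thus,
\[
\lambda(z_c-z_k')\le m(z_k)^{1/\kappa}\chi(z_k')\le m(z_k)^{1/\kappa}\chi(z_k)=z_c-z_k .
\]
Multiplying \eqref{eq:pivot} by $s$ gives $z_c(s'-s)\le y_k'-y_k\le y_N'-y_N$.
\end{proof}

\begin{lemma}[Movement of Safety Factors]\label{lem:move}
Let $0\le x\le x'$.
\begin{enumerate}
\item Suppose that $s'\ge s$ and $y_k'-y_k=y_N'-y_N$. If $z_k'<z_k$, then $z_k'>z_c$.
\item If $z_N'<z_N$, then $z_N'>z_c$. In particular, $z_N>z_c$ implies $z_N'>z_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequality in Lemma~\ref{lem:key}(ii) also holds when $s'=s$. It gives
\[
z_k'\ge\frac{s}{s'}\,z_k+\Big(1-\frac s{s'}\Big)z_c .
\]
Hence $z_k'<z_k$ requires $z_k>z_c$, and then $z_k'>z_c$.

(ii) By (i), it suffices to show that $s'<s$ implies $z_N'\ge z_N$. If $y_N'\ge0$, then $z_N'\ge y_N'/s\ge z_N$. If $y_N'<0$, all safety factors at $x$ and $x'$ are negative. Proposition~\ref{prop:basic}(ii), with the two points exchanged, gives an index $k$ with $m(z_k')>m(z_k)$. Hence $z_k'>z_k$. Also,
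\[
z_N'-z_k'=(y_N'-y_k')/s'\ge(y_N-y_k)/s=z_N-z_k .
\]
Adding the last two inequalities completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Part (i) follows from Lemma~\ref{lem:move}(ii). For the other parts, take $i<l$ outside $S$. For $v\in[0,1]$, let $x=\one_S+ve_l$, $x'=x+e_i$, and $\varepsilon_k:=q_k[\tau(z_k')-\tau(z_k)]$. By Proposition~\ref{prop:basic}(i),
\[
\Delta_{il}(S)=D_l\int_0^1\sum_{k\ge l}\varepsilon_k\,dv .
\]
Fix $v$, and note that $y_k'-y_k=D_i$ for all $k\ge i$.

Suppose first that $s'<s$, so that $D_i>0$. The difference $z_k'-z_k=D_i/s'+y_k(1/s'-1/s)$ is nondecreasing in $k\ge i$. Thus $\varepsilon_i,\dots,\varepsilon_N$ consists of nonnegative terms followed by nonpositive terms. Convexity of $G$ in the direction $e_i$ gives $\sum_{k\ge i}\varepsilon_k\le0$. Every tail sum of such a sequence is nonpositive, so $\sum_{k\ge l}\varepsilon_k\le0$.

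Suppose next that $s'\ge s$. If $\varepsilon_k>0$ for some $k\ge l$, then $z_k'<z_k$, and Lemma~\ref{lem:move}(i) gives $z_k'>z_c$. Hence $\varepsilon_k\le q_k\alpha_c$ for all $k\ge l$. Since $\sum_{k\ge l}q_k=c_0-c_l$, the two cases prove (iii).

If $\alpha_c=0$, part (ii) follows from (i) and (iii). If $\alpha_c>0$, then $\tau$ is strictly decreasing near $z_c$, so $\alpha(U)\ge\alpha_c$ means $z_N(U)\le z_c$. By Lemma~\ref{lem:move}(ii), $z_N$ is then at most $z_c$ and nondecreasing on the box $[0,\one_U]$. Thus $\alpha$ is nonincreasing there. Moreover, when $S+i+l\subseteq U$, we have $z_k'\le z_N'\le z_c$, so the second case has no positive $\varepsilon_k$ with $k\ge l$. Hence $\Delta_{il}(S)\le0$.
\end{proof}

Our examples are \emph{two-level instances}. Every unit cost is either $1$ (cheap) or $1+q$ (expensive), and the penalty is $1+q+q'$. The set $S$ has one facility of each kind, $i$ is cheap, and $l$ is expensive. Let $y$ be the open cheap capacity minus $\mu$, and let $\bar y$ be the total open capacity minus $\mu$. Then
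\[
H=C(s)+qP(y,s)+q'P(\bar y,s),
\]
and the capacities in $S$ can realize any pair $0\le y\le\bar y$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\zeta\in(z_c,z^+)$ with $\tau(\zeta)>\alpha_0$. By \eqref{eq:zc} and continuity, there are $t\in(0,\zeta)$ and $n_0\in(0,b)$ such that
\[
t+\frac{\kappa_0m(t)}{tf(t)}<\zeta,\qquad\text{where }\kappa_0:=\frac{h(n_0)h''(n_0)}{h'(n_0)^2}.
\]
Let $s_0=h(n_0)$. Take a two-level instance with $q=1$ and $(y,\bar y)=(ts_0,\zeta s_0)$ at $S$. Choose $d$ so that $|C'(s_0)|=m(t)+q'm(\zeta)$, which makes $s(S)=s_0$.

Add a small cheap capacity $v$ and a small expensive capacity $w$. The optimal scale solves
\[
m\Big(\frac{ts_0+v}s\Big)+q'\,m\Big(\frac{\zeta s_0+v+w}s\Big)+C'(s)=0 .
\]
By the implicit function theorem and \eqref{eq:curv}, $s$ is continuously differentiable near $(v,w)=(0,0)$, and at that point
\[
\frac{\partial s}{\partial v}=\frac{tf(t)+q'\zeta f(\zeta)}{t^2f(t)+\kappa_0m(t)+q'\big(\zeta^2f(\zeta)+\kappa_0m(\zeta)\big)} .
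\]
This exceeds $1/\zeta$ for sufficiently small $q'>0$. Fix such a $q'$. Then $\partial z_N/\partial v=(1-\zeta\,\partial s/\partial v)/s_0<0$ at the origin. On a small square $[0,\epsilon]^2$, the stockout probability $\alpha(v,w)$ therefore exceeds $\alpha_0$ and is strictly increasing in $v$. Set $D_i=D_l=\epsilon$. Then $\alpha(S+i)>\alpha(S)$, and Proposition~\ref{prop:basic}(i) gives
\[
\Delta_{il}(S)=q'\int_0^\epsilon\big[\alpha(\epsilon,w)-\alpha(0,w)\big]\,dw>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:values}]
The first statement combines Theorems~\ref{thm:threshold}(iii) and~\ref{thm:sharp}. The second holds because $z_c$ is finite. Rescaling $Z$ does not change $\alpha_c$.

For normal noise, $m/f=1$, so $z_c=2\sqrt\kappa$. For a unit exponential minus one, $m(t)/f(t)=t+1$, so $z_c=\kappa+2\sqrt\kappa$ and $\alpha_c=e^{-1-z_c}$. For uniform noise on $(-1,1)$, $m(t)/f(t)=(1-t^2)/2$. Thus $z_c=1$ if and only if $\kappa(1+t)\ge2t$ on $(0,1)$, which means $\kappa\ge1$.

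For (iv), let $\nu=f/\tau$ and $0<t<z^+$. Since $m(t)\ge t\tau(t)$, the expression minimized in \eqref{eq:zc} is at least $t+\kappa/\nu(t)$. As $\nu$ is nondecreasing, $\tau(t+\kappa/\nu(t))\le\tau(t)e^{-\kappa}$. Hence $\alpha_c\le\tau(0)e^{-\kappa}<e^{-\kappa}$.

For sharpness, let $X$ have failure rate $e^{v/\epsilon}+\epsilon^3e^{\epsilon^2v}$ at $v\le0$ and $\rho:=1+\epsilon^3$ at $v>0$. This rate is continuous and nondecreasing, and its integral over $(-\infty,0]$ is $2\epsilon$. The mean of $X$ is finite, $\E X_+\le1$, and $\Pr(X\le v)\ge e^{-2\epsilon}\epsilon e^{\epsilon^2v}$ for $v\le0$. Hence $t:=-\E X\ge e^{-2\epsilon}/\epsilon-1$. For $Z=X+t$, we have $m(t)/f(t)=(t+1/\rho)/\rho$. Using this $t$ in \eqref{eq:zc} gives
\[
\alpha_c\ge\exp\big(-2\epsilon-\kappa-\kappa/(\rho t)\big)\longrightarrow e^{-\kappa}\qquad\text{as }\epsilon\to0.\qedhere
\]
\end{proof}

\section{Networks above the Threshold}\label{sec:beyond}

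We now ask what structure remains above the threshold, and how large the two failures can be.

\subsection{Main Theorems}

\begin{theorem}[Universality]\label{thm:universal}
Let the noise be normal, fix a curve $h$, and let $0<\alpha_0<\alpha_c$. For every finite set $E$ and every $g:2^E\to\R$, there is an instance whose facilities are $E$ and a set $S_0$ of two others, such that
\[
F^*(S_0\cup S)-F^*(S_0)=g(S)-g(\emptyset)\qquad\text{for all }S\subseteq E .
\]
In each of these networks, every customer has stockout probability greater than $\alpha_0$.
\end{theorem}

With square-root learning, a cap of $2\sqrt3$ on safety factors thus permits only supermodular expansion costs, while any larger cap permits all set functions. The construction uses installation costs to cancel linear terms, so it does not show that complementarity can be large relative to the savings themselves. To measure this, let
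\[
W_S(T):=G(S)-G(S\cup T),\qquad \Lambda:=\omega\sigma c_0/d .
\]
The dimensionless number $\Lambda$ compares the penalty with the sampling cost.

\begin{theorem}[Cube-Root Law]\label{thm:cube}
Consider the standard model.
\begin{enumerate}
\item Let $K\ge64$ and $\min\{\Lambda,1/\alpha(S)\}\le e^K$. For every $T$ disjoint from $S$,
\[
W_S(T)\le56\,K^{1/3}\sum_{i\in T}W_S(\{i\}).
\]
\item For every $K\ge2^{20}$, there is a four-facility instance with $\max\{\Lambda,1/\alpha(S)\}\le e^K$ and
\[
W_S(\{i,l\})\ge\tfrac1{26}K^{1/3}\big(W_S(\{i\})+W_S(\{l\})\big)>0 .
\]
\end{enumerate}
\end{theorem}

The bound in (i) does not depend on $|T|$ and can be summed over customers. Hence, over instances with $\Lambda_j\le\Lambda$ for all $j$, the worst submodularity ratio of the savings is $\Theta((\ln\Lambda)^{-1/3})$ as $\Lambda\to\infty$. It has no positive universal lower bound, but approaching zero requires extreme cost ratios. We have not optimized the constants.

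\begin{theorem}[Largest Fall in Service]\label{thm:fall}
Consider the standard model, and define for $z\ge0$
\[
B(z):=\max_{0\le r\le t\le z}\big\{r+(z-t)\,e^{(t^2-r^2)/6}\big\}.
\]
If $S\subseteq S'$ and $z_N(S')=z$, then $z_N(S)\le B(z)$. Conversely, there are instances in which $(z_N(S),z_N(S'))$ is arbitrarily close to $(B(z),z)$ and $|S'\setminus S|\le1$.
\end{theorem}

For $z\ge1$, we have $e^{(z-1)^2/6}\le B(z)\le2ze^{z^2/6}$. One new facility can therefore reduce a large safety factor $\zeta$ to $(1+o(1))\sqrt{6\ln\zeta}$, and no expansion can reduce it further.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Every function on $2^E$ is a unique linear combination of the monomials $x^A=\prod_{i\in A}x_i$. Call a customer an \emph{$A$-customer} if only facilities in $A\cup S_0$ have capacity for it, and its stockout probability exceeds $\alpha_0$ in all networks containing $S_0$. Its cost involves only the monomials $x^{A'}$ with $A'\subseteq A$. Multiplying its unit costs, penalty, and sampling cost by a positive number rescales $G$ and leaves $\alpha$ unchanged.

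We claim that the coefficient of $x^A$ can be made negative when $|A|=1$, and of either sign when $|A|\ge2$. Let $r=|A|$ and $s_0=h(0)$. Take all unit costs equal to $1$ and the penalty equal to $2$. Take $d$ so large that $|C'|>\phi(0)$ everywhere, so that the customer is never sampled. Given $z<z_c$, choose $\mu>|z|s_0$. Give $S_0$ total capacity $\mu+zs_0$, and give each member of $A$ capacity $\epsilon s_0$. Then
\[
G(S_0\cup S)=s_0\,L(z+\epsilon|S\cap A|).
\]
For small $\epsilon$, this is an $A$-customer. Its coefficient of $x^A$ is an $r$th forward difference, which for small $\epsilon$ has the sign of $L^{(r)}(z)$ whenever that derivative is nonzero.

We have $L'<0$ and $L''=\phi>0$. For $r\ge3$, $L^{(r)}=\phi^{(r-2)}$ is, up to sign, $\phi$ times a Hermite polynomial of positive degree. Its zeros are real, simple, and symmetric about the origin, so $L^{(r)}$ takes both signs on $(-\infty,z_c)$. The only remaining case is a negative coefficient with $A=\{i,l\}$. That coefficient equals $-\Delta_{il}(S_0)$, and Theorem~\ref{thm:sharp} supplies it. The other facilities receive unit cost $1$ and zero capacity for this customer. The claim follows.

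Start with no customers, and process the sets with $|A|\ge2$ in order of nonincreasing size. For each, add a rescaled $A$-customer, if needed, to make the coefficient of $x^A$ agree with that of $g$. Coefficients fixed earlier are unaffected. Finally, for each $i\in E$, add an $\{i\}$-customer scaled so that the coefficient of $x_i$ falls below that of $g$, and let $u_i>0$ be the difference. All nonconstant coefficients now agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}(ii)]
Let $t=(K/4)^{1/6}\ge8$. Take $\sigma=2$, $\omega=1$, $d=1/8$, and any $b\ge3$. Then $C(s)=(4s^{-2}-1)/8$ and $|C'(s)|=s^{-3}$. Use a two-level instance with
\[
q=1/\phi(t),\qquad q'=1/\phi(t^3),\qquad (y,\bar y)=(t,t^3)\text{ at }S,\qquad D_i=t,\qquad D_l=t^3-t .
\]
Opening both $i$ and $l$ doubles $y$ and $\bar y$. Evaluating $H$ at $s=1$ and at $s=2$, respectively, and using \eqref{eq:mills}, we obtain
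\[
G(S)\le C(1)+2t^{-2},\qquad G(S+i+l)\le4t^{-2}.
\]
At $S$ and at $S+l$, we have $\partial_sH\ge q\phi(t/s)-s^{-3}\ge0$ for $s\ge1$. Both optimal scales are thus at most $1$, and both costs are at least $C(1)=3/8$. At $S+i$, we have $\partial_sH\ge q'\phi((t^3+t)/s)-s^{-3}\ge0$ for $s\ge1+t^{-2}$. Hence $G(S+i)\ge C(1+t^{-2})\ge C(1)-t^{-2}$. It follows that
\[
0<W_S(\{i\})+W_S(\{l\})\le5t^{-2},\qquad W_S(\{i,l\})\ge\tfrac38-4t^{-2}\ge\tfrac5{16}.
\]
The ratio is at least $t^2/16\ge K^{1/3}/26$.

It remains to check the size of the instance. We have $\Lambda=16(1+q+q')\le e^{t^6}$. Also, $C(s(S))\le G(S)\le C(1/2)$, so $s(S)\ge1/2$. Thus $\alpha(S)\ge\bar\Phi(2t^3)\ge\phi(2t^3+1)\ge e^{-4t^6}=e^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fall}]
Note that $B(z)\ge z$. If $s'\le s$, then $z_N\le z_N'$, by the proof of Lemma~\ref{lem:move}(ii) when $s'<s$ and trivially when $s'=s$. If $\lambda=s'/s>1$, take $k$ from Lemma~\ref{lem:key}(i), and put $r=|z_k|$ and $t=z_k'$. Then $r<t\le z$ and $\lambda\le e^{(t^2-r^2)/6}$. Since $y_N-y_k\le y_N'-y_k'$, we obtain $z_N\le r+\lambda(z-t)\le B(z)$.

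For the converse, take $S=S'$ if $B(z)=z$. Otherwise, the maximum is attained with $r<t<z$. Let $\lambda=e^{(t^2-r^2)/6}$. Take a two-level instance with $q=1$, with $(y,\bar y)=(r,B(z))$ at $S$, and with $D_i=\lambda t-r$. Choose the learning parameters so that $1$ and $\lambda$ are feasible scales and $|C'(s)|=\phi(r)/s^3$. When $q'=0$, the first-order condition gives $s(S)=1$ and $s(S+i)=\lambda$. The corresponding values of $\bar y/s$ are $B(z)$ and $z$. The minimizers are continuous in $q'$, so letting $q'\downarrow0$ completes the proof.
\end{proof}

\section{Numerical Illustration}\label{sec:num}

The signs can reverse without extreme parameters. Take the standard model with $\mu=100$, $\sigma=10$, $\omega=1$, $d=0.02$, $b=200$, and penalty $30$. The existing network has $100$ units of capacity at unit cost $10$ and $6$ units at unit cost $20$. A candidate facility offers $12$ units at unit cost $10$. The optimal scale solves $\phi(y/s)+\phi(\bar y/s)=0.4/s^3$, and Table~\ref{tab} gives the rounded solutions.

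\begin{table}[h]
\centering
\caption{Effect of opening the candidate facility.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Network & $(y,\bar y)$ & Effort & Scale $s$ & Safety factor & Stockout probability\\
\midrule
Existing & $(0,6)$ & $98.8$ & $1.00$ & $5.99$ & $1.0\times10^{-9}$\\
Expanded & $(12,18)$ & $4.9$ & $4.12$ & $4.37$ & $6.2\times10^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

Spare capacity triples, but the DM nearly stops sampling, and stockouts become about $6{,}000$ times more likely. The marginal value of expensive capacity equals $10\alpha$ and rises by the same factor. Both quantities remain small, as Theorem~\ref{thm:threshold} requires.

\section{Conclusion and Future Research}\label{sec:end}

Optimal demand learning preserves diminishing returns and monotone service up to an explicit service level, and the guarantee extends no further. Below that level, a planner can treat facilities as substitutes even though sampling is re-optimized for every network. A planner who needs higher reliability should recheck service after each expansion, because the optimal cut in sampling can more than offset the added capacity.

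Our proofs use the customer-specific capacities of the underlying model, which make the learning problems independent. We do not know what replaces the threshold when customers share capacity, or when sampling one customer reveals information about another. The best constants in Theorem~\ref{thm:cube} also remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abtahi M, Rahimian H, Khademi A (2026) A two-stage stochastic facility location problem with endogenous demand learning. arXiv:2609.37489.
\item Ajayi T, Lee T, Schaefer A (2019) Approximate submodularity and its implications in discrete optimization. arXiv:1901.09209.
\item Anderson E, Chen B, Shao L (2019) Capacity games with supply function competition. arXiv:1905.11084.
\item Birnbaum ZW (1942) An inequality for Mill's ratio. \emph{Ann. Math. Statist.} 13(2):245--246.
\item B\"orgers T, Hernando-Veciana A, Kr\"ahmer D (2013) When are signals complements or substitutes? \emph{J. Econom. Theory} 148(1):165--195.
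\item Chen Y, Waggoner B (2016) Informational substitutes. \emph{Proc. 57th IEEE FOCS}, 239--247.
\item Cornu\'ejols G, Fisher ML, Nemhauser GL (1977) Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. \emph{Management Sci.} 23(8):789--810.
\item Das A, Kempe D (2011) Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. \emph{Proc. 28th ICML}.
\item Gerchak Y, Mossman D (1992) On the effect of demand randomness on inventories and costs. \emph{Oper. Res.} 40(4):804--807.
\item Ma Z, Kim Y, Linderoth J, Luedtke JR, Matthews LR (2024) Probing-enhanced stochastic programming. arXiv:2407.10669.
\item Marschak T, Shanthikumar JG, Zhou J (2015) A newsvendor who chooses informational effort. \emph{Production Oper. Management} 24(1):110--133.
\item Nemhauser GL, Wolsey LA, Fisher ML (1978) An analysis of approximations for maximizing submodular set functions---I. \emph{Math. Programming} 14:265--294.
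\item Peltzman S (1975) The effects of automobile safety regulation. \emph{J. Political Econom.} 83(4):677--725.
\item Shah N, Mandal S, Azhar A (2026) All substitution is local. arXiv:2604.01443.
\item Topkis DM (1978) Minimizing a submodular function on a lattice. \emph{Oper. Res.} 26(2):305--321.
\end{list}}

\section*{Electronic Companion: Proof of Theorem~\ref{thm:cube}(i)}
\setcounter{equation}{0}
\renewcommand{\theequation}{EC.\arabic{equation}}

The idea is to move the residual scale a fraction $\theta$ of the way toward its optimum for $S\cup T$, with $\theta$ of order $K^{-1/3}$. Up to controlled errors, a single merged facility can support this smaller move, and its saving is at most the sum of the individual savings.

Choose the unit of demand so that $s(S)=1$, which leaves $\Lambda$ unchanged. Then $\sigma\ge1$ and $|C'(s)|=\gamma s^{-3}$, where
\begin{equation}\label{ec:gamma}
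\gamma:=2d\sigma^2/\omega\ge2c_0/\Lambda .
\end{equation}
Write $y_k=y_k(S)$, $a_k=\sum_{i\in T,\,i\le k}D_i$, and $\Sigma=\sum_{i\in T}W_S(\{i\})$. For $w\in\R^N_+$ and feasible $s$, let
\[
V(w,s):=G(S)-C(s)-\sum_kq_kP(y_k+w_k,s).
\]
This function is jointly concave and nondecreasing in $w$. Moreover, $V(0,s)\le V(0,1)=0$ and $W_S(T)=\max_sV(a,s)$. Let $\one_{\ge k}$ be the incidence vector of $\{k,\dots,N\}$, so that $W_S(\{i\})=\max_sV(D_i\one_{\ge i},s)\ge0$.

\paragraph{Step 1: Two lower bounds on $\Sigma$.}
Put $I_k:=\int_0^{a_k}\bar\Phi(y_k+v)\,dv$. This integral is subadditive in its upper limit, so
\begin{equation}\label{ec:one}
\sum_kq_kI_k=V(a,1)\le\sum_{i\in T}V(D_i\one_{\ge i},1)\le\Sigma .
\end{equation}
Next, fix $k$. The function $v\mapsto\max_sV(v\one_{\ge k},s)$ is concave and vanishes at $0$, so it is subadditive on $\R_+$. For $i\le k$, its value at $D_i$ is at most $W_S(\{i\})$. Hence,
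\begin{equation}\label{ec:two}
V(a_k\one_{\ge k},s)\le\Sigma\qquad\text{for all $k$ and all feasible $s$.}
\end{equation}

\paragraph{Step 2: Reduction to scales in $(1,2]$.}
Let $\psi(s):=V(a,s)$, with maximizer $\lambda^*$. If $\lambda^*\le1$, then $\bar\Phi(v/\lambda^*)\le2\bar\Phi(v)$ for every real $v$. In that case,
\[
W_S(T)\le V(a,\lambda^*)-V(0,\lambda^*)\le2\sum_kq_kI_k\le2\Sigma,
\]
and we are done.

Assume now that $\lambda^*>1$, and write $\lambda:=\min\{\lambda^*,2\}=1+\delta$. We have
\[
\psi'(s)=\gamma s^{-3}-\sum_kq_k\phi\big((y_k+a_k)/s\big).
\]
The sum is nonnegative and nondecreasing in $s$. Thus $s^3\psi'(s)$ is nonincreasing, and $\psi''\le-3\gamma/16$ on $[1,\lambda]$. Also, $\psi(1)\ge0$ and $\psi'(\lambda)\ge0$. If $\lambda^*>2$, comparing $\psi'(s)$ with $8\psi'(2)s^{-3}$ gives $\psi(2)-\psi(1)\ge3\psi'(2)$ and $\psi(\lambda^*)-\psi(2)\le\psi'(2)$. In all cases, therefore,
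\begin{equation}\label{ec:psi}
W_S(T)\le\tfrac43\psi(\lambda)\qquad\text{and}\qquad\psi(\lambda)\ge\tfrac3{32}\gamma\delta^2 .
\end{equation}

\paragraph{Step 3: An inequality for each index.}
Set
\[
\zeta:=2\sqrt K\ge16,\qquad\theta:=\frac1{4K^{1/3}}\le\frac1{16},\qquad\eta:=\theta\delta,\qquad\hat s:=1+\eta .
\]
Then $\theta^{3/2}\zeta=1/4$, and $\hat s=(1-\theta)+\theta\lambda$ is feasible. Let $k^*$ be the first index with $a_k\ge\eta\zeta$, and let $\hat a:=a_{k^*}\one_{\ge k^*}$. If there is no such index, put $k^*=N+1$ and $\hat a=0$. By \eqref{ec:two}, or because $V(0,\hat s)\le0$, we have $V(\hat a,\hat s)\le\Sigma$. We claim that for every $k$,
\begin{equation}\label{ec:claim}
P(y_k+\hat a_k,\hat s)\le(1-\theta)P(y_k,1)+\theta P(y_k+a_k,\lambda)+6I_k+e^{-K}\eta^2\,\one\{y_k>\zeta\}.
\end{equation}

By joint convexity, the first two terms on the right sum to at least $P(y_k+\theta a_k,\hat s)$. This is at least $P(y_k+\hat a_k+\hat sa_k,\hat s)$. It is therefore sufficient for \eqref{ec:claim} that the last two terms bound
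\[
J_k:=P(y_k+\hat a_k,\hat s)-P(y_k+\hat a_k+\hat sa_k,\hat s)=\hat s\int_0^{a_k}\bar\Phi\Big(\frac{y_k+\hat a_k}{\hat s}+v\Big)\,dv .
\]
We verify this in three cases and prove \eqref{ec:claim} directly in the fourth. Write $y=y_k$.

\smallskip\noindent\emph{Case 1: $y\le0$, or $k\ge k^*$ and $y\le\zeta$.}
Here $\hat a_k\ge\eta y$, so $(y+\hat a_k)/\hat s\ge y$ and $J_k\le\hat sI_k\le6I_k$.

\smallskip\noindent\emph{Case 2: $0<y\le\eta^{-1/2}$.}
Let $\rho=\eta y$. Then $(y+\hat a_k)/\hat s\ge y-\rho>0$, with $\rho y\le1$ and $\rho\le1/4$. For $0\le v\le\rho$, the failure rate bound in \eqref{eq:mills} gives
\[
\bar\Phi(y-\rho+v)\le e^{\rho(y+\rho+1)}\,\bar\Phi(y+v)\le e^{21/16}\,\bar\Phi(y+v)\le4\bar\Phi(y+v).
\]
The range $v\le\rho$ thus contributes at most $4I_k$ to the integral. After a shift by $\rho$, the range $v>\rho$ contributes at most $I_k$. Hence $J_k\le5\hat sI_k\le6I_k$.

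\smallskip\noindent\emph{Case 3: $y>\max\{\zeta,\eta^{-1/2}\}$.}
Since $\hat s\le17/16$ and $y\ge16$,
\[
J_k\le\hat sL(y/\hat s)\le\hat s\phi(y/\hat s)\le e^{-y^2/4}e^{-y^2/6}\le e^{-K}y^{-4}\le e^{-K}\eta^2 .
\]

\smallskip\noindent\emph{Case 4: $k<k^*$ and $\eta^{-1/2}<y\le\zeta$.}
Here $\hat a_k=0$. Since $a_k<\theta\delta\zeta$ and $y>\theta^{-1/2}$, we have $a_k/y<\delta\theta^{3/2}\zeta=\delta/4$. The function $P$ is nonnegative, positively homogeneous, and nondecreasing in $s$. Therefore,
\[
P(y+a_k,\lambda)\ge P\Big(y,\frac{1+\delta}{1+a_k/y}\Big)\ge P(y,1+\delta/2).
\]
The derivative $\partial_sP(y,s)=\phi(y/s)$ is increasing in $s$, so
\[
P(y+a_k,\lambda)-P(y,1)\ge\frac\delta4\,\phi\Big(\frac y{1+\delta/4}\Big),\qquad P(y,\hat s)-P(y,1)\le\theta\delta\,\phi(y/\hat s).
\]
On $[1,5/4]$, the derivative of $s\mapsto\ln\phi(y/s)$ is $y^2/s^3\ge y^2/2$. Moreover, $1+\delta/4-\hat s\ge3\eta$. Hence
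\[
\phi\Big(\frac y{1+\delta/4}\Big)\ge e^{3\eta y^2/2}\,\phi(y/\hat s)\ge4\phi(y/\hat s).
\]
It follows that $P(y,\hat s)-P(y,1)\le\theta\,[P(y+a_k,\lambda)-P(y,1)]$, which implies \eqref{ec:claim}. The four cases are exhaustive.

\paragraph{Step 4: Summation.}
Multiply \eqref{ec:claim} by $q_k$, sum over $k$, and add $C(\hat s)\le(1-\theta)C(1)+\theta C(\lambda)$. Using \eqref{ec:one}, we obtain
\[
\theta\psi(\lambda)\le V(\hat a,\hat s)+6\sum_kq_kI_k+\mathcal E\le7\Sigma+\mathcal E,\qquad\mathcal E:=e^{-K}\eta^2\sum_{k:\,y_k>\zeta}q_k .
\]
If $1/\alpha(S)\le e^K$, the bound $\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$ gives $y_k\le y_N\le\sqrt{2K}<\zeta$ for all $k$. Then $\mathcal E=0$. If $\Lambda\le e^K$, then $\sum_kq_k\le c_0$, together with \eqref{ec:gamma} and \eqref{ec:psi}, gives
\[
\mathcal E\le\frac{c_0\eta^2}\Lambda\le\frac{\gamma\theta^2\delta^2}2\le\frac{16}3\,\theta^2\psi(\lambda)\le\frac13\,\theta\psi(\lambda).
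\]
In both cases, $\theta\psi(\lambda)\le\frac{21}2\Sigma$. By \eqref{ec:psi}, $W_S(T)\le14\Sigma/\theta=56K^{1/3}\Sigma$. \hfill$\square$

\end{document}
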